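# The Cost of Perfect Simulation in an Incomplete Markets Economy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nishimura and Stachurski (2010) use coupling from the past to draw exactly from the stationary wealth distribution of Aiyagari's model. This paper asks how long their method runs and whether another could be faster. We assume CRRA utility with coefficient $\sigma$, bounded positive IID income and no borrowing, and let the gross interest rate $R$ rise to $1/\beta$. With $\varepsilon=1-(\beta R)^{1/\sigma}$, the coalescence time is asymptotically exponential, and its mean is asymptotic to a constant times $\varepsilon^{-1-\sigma/2}$. For discrete income this cost is unavoidable: every exact sampler that treats the savings policy as a black box needs, asymptotically, at least that many evaluations of the policy on average. If income instead has a density bounded below on some interval, a different coupling coalesces in $(2\varepsilon)^{-1}\log(1/\varepsilon)+O(1/\varepsilon)$ periods on average. This is optimal among couplings of all initial conditions.

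*Journal of Economic Literature Classification:* C15, C63, E21

*Keywords:* Perfect sampling, borrowing constraints, mixing time, lower bounds

## 1. Introduction

Coupling from the past (Propp and Wilson, 1996) replaces a burn-in period chosen by the researcher with one determined by the model. Nishimura and Stachurski (2010) apply it to the economy of Aiyagari (1994). They observe that a household which exhausts its assets forgets its history. An exact stationary draw is therefore available once a household started at the top of the state space has reached the borrowing constraint.

Their method stops with probability one, and it is fast at their parameter values. However, a search for equilibrium may visit interest rates close to the rate of time preference, where households accumulate large buffers in order to avoid the very event for which the sampler waits. This paper determines the length of the wait and asks whether it is necessary.

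We treat CRRA utility with coefficient $\sigma$, bounded positive IID income and no borrowing. Let $\varepsilon=1-(\beta R)^{1/\sigma}$. As $R\uparrow1/\beta$, we obtain three results.

First, the coalescence time $T$ is asymptotically exponential, with mean asymptotic to a constant times $\varepsilon^{-1-\sigma/2}$ (theorem 3.1). In contrast, $O(\varepsilon^{-1}\log(1/\varepsilon))$ periods of burn-in make the error in the distribution function vanish. Risk aversion thus sets the exponent in the price of exactness.

Second, when income is discrete, this price must be paid. The tail probability of $T$ equals the worst-case total variation distance from stationarity, so no coupling of all initial conditions is faster (theorem 4.1). More strongly, any sampler that learns the policy by evaluating it, and is exact on a natural class of convex policies, needs at least $(1-o(1))\mathbf ET$ evaluations on average at the optimal policy (theorem 4.2). The Nishimura–Stachurski sampler, run with a doubling horizon, needs at most $4\mathbf ET$.

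Third, when income has a density bounded below on some interval, the wait can be avoided. We give a coupling with mean coalescence time $(2\varepsilon)^{-1}\log(1/\varepsilon)+O(1/\varepsilon)$ and show that no coupling of all initial conditions improves on the leading term (theorem 5.1). Discretizing income therefore changes the order of the total variation mixing time.

Ergodicity of household wealth is well established (see, e.g., Açıkgöz, 2018, or Ma, Stachurski and Toda, 2020). Kamihigashi, Ma and Stachurski (2026) use the Euler equation to show that the constraint is reached, and derive a geometric rate in terms of an unspecified hitting probability. Ma, Stachurski and Wu (2026) prove uniform ergodicity with unspecified constants. For general monotone chains, Lund and Tweedie (1996) relate total variation rates to hitting times, while Kamihigashi and Stachurski (2024) bound the Kolmogorov distance and show that discrete shocks can defeat minorization. We know of no earlier determination of the order of the coalescence time or mixing time in this model, and of no lower bound for its exact samplers.

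Several of our tools come from elsewhere. Near $\beta R=1$, consumption has asymptotically zero drift in the sense of Lamperti (1962). Gamma limits and regularly varying return probabilities are familiar for such chains (Lo, Menshikov and Wade, 2024; Denisov, Korshunov and Wachtel, 2025), and we prove the versions needed here directly. The lower bound for samplers adapts the antichain approach to the Erdős–Moser problem (Lindström, 1970; Stanley, 1980) to compositions of nonlinear maps. The faster sampler uses the multishift coupler of Wilson (2000).

Section 2 sets up the model and section 3 computes the coalescence time. Sections 4 and 5 treat discrete shocks and shocks with a density, and section 6 concludes.

## 2. Formulation of the Problem

A household with cash on hand $Z_t$ chooses consumption $C_t\in[0,Z_t]$ to maximize $\mathbf E\sum_t\beta^tu(C_t)$, where $u'(c)=c^{-\sigma}$ and
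$$Z_{t+1}=R(Z_t-C_t)+U_{t+1}.$$
The wage is absorbed into $U_t$. The following assumption is maintained throughout.

**Assumption 2.1.** We have $\beta\in(0,1)$ and $\sigma>0$. The shocks $(U_t)$ are IID with law $\nu$, mean $\mu$ and variance $v$. The support of $\nu$ has least and greatest elements $0<\underline u<\bar u<\infty$.

Fix $R_0\in(1,1/\beta)$. For $R\in[R_0,1/\beta]$, set
$$q=\beta R,\qquad \theta=q^{1/\sigma},\qquad \varepsilon=1-\theta,\qquad \kappa=1-\theta/R,\qquad H=\mu/(R-1).$$
Unless stated otherwise, $R<1/\beta$, and limits are taken as $R\uparrow1/\beta$ with $\beta,\sigma,\nu$ fixed. The case $R=1/\beta$ is called the *limit economy*. The letters $k$ and $K$ denote positive constants that do not depend on $R$ and may change from line to line. We write $\varphi(f)=\int f\,d\varphi$ and $\|\varphi-\varphi'\|=\sup_B|\varphi(B)-\varphi'(B)|$.

For a random variable $V$ with values in a compact subset of $(0,\infty)$, let $M[V]=(\mathbf EV^{-\sigma})^{-1/\sigma}$. This mean is increasing, positively homogeneous and at most $\mathbf EV$. By the reverse Minkowski inequality, $M[V+V']\ge M[V]+M[V']$, with equality only if $V'/V$ is almost surely constant. If $c$ is the consumption policy and $g(z)=z-c(z)$ is the savings policy, the Euler equation reads
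$$c(z)=\min\{z,\ \theta^{-1}M[c(Rg(z)+U)]\}.\tag{1}$$

The next lemma collects largely standard facts (cf. Coleman, 1990, and Carroll and Kimball, 1996). We include a proof because the limit economy must be covered.

**Lemma 2.1.** *For each $R\in[R_0,1/\beta]$, the optimal policy solves (1) and has the following properties.*

*(a) $c$ is concave with slopes in $[\kappa,1]$, $c(0)=0$ and $c(z)\le\kappa(z+H)$.*

*(b) There is a $z_b\in(\underline u,\mu/\theta]$ such that $g=0$ on $[0,z_b]$, while $g$ is strictly increasing and strictly convex on $[z_b,\infty)$. Moreover, $M[c(Rg(z)+U)]=\theta c(z\vee z_b)$.*

*(c) As $R\uparrow1/\beta$, $c$ and $z_b$ converge to their counterparts in the limit economy, the former locally uniformly.*

PROOF. Let $\mathscr C$ be the set of functions satisfying (a). For $c\in\mathscr C$, put $e(a)=\theta^{-1}M[c(Ra+U)]$, and let $Sc(z)$ be the solution $x$ of $x=\min\{z,e(z-x)\}$. The properties of $M$ show that $e$ is concave, with slopes at least $\kappa R/\theta=\kappa/(1-\kappa)$. Since $\mu+H=RH$, they also give $e(a)\le\frac{\kappa}{1-\kappa}(a+H)$.

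The function $z-Sc(z)$ vanishes up to $e(0)$ and thereafter is the inverse of $a\mapsto a+e(a)$. Hence $Sc\in\mathscr C$. The operator $S$ is monotone, so its iterates from the least element $z\mapsto\kappa z$ increase to a solution of (1) in $\mathscr C$.

Under any such solution, $C_t\ge\kappa\underline u$ and $Z_t\le Z_0+t\bar u$ for $t\ge1$. The transversality condition therefore holds and the solution is optimal. (Values are finite because $\beta R^{1-\sigma}<1$.) As $u$ is strictly concave, (1) has only one solution in $\mathscr C$.

For (b), take $z_b=e(0)\le\mu/\theta$. If $z_b\le\underline u$, then $c(U)\ge z_b$, strictly with positive probability, which gives the contradiction $e(0)>z_b$. For $a<a'$, the ratio $c(Ra'+x)/c(Ra+x)$ is strictly decreasing in $x>0$, because $c$ is concave and strictly increasing. The Minkowski inequality is therefore strict, and $e$ is strictly concave. The rest of (b) follows from the description of $g$ as an inverse.

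Finally, the policies are uniformly Lipschitz, and each of their limit points lies in the class $\mathscr C$ of the limit economy and solves (1) there. Uniqueness gives (c). ∎

Wealth evolves according to $Z_{t+1}=F_{U_{t+1}}(Z_t)$, where $F_u(z)=Rg(z)+u$. Each $F_u$ is nondecreasing and $\theta$-Lipschitz. Let $\bar z$ be the fixed point of $F_{\bar u}$, and take the invariant interval $\mathbb X=[\underline u,\bar z]$ as the state space. In the limit economy, take $\mathbb X=[\underline u,\infty)$.

By (a), we have $\theta z-\mu-\varepsilon H\le Rg(z)\le\theta z$. Consequently, for a constant $L$ independent of $R$,
$$\frac{\bar u-\mu}{\varepsilon}-H\le\bar z\le\frac{\bar u}{\varepsilon},\qquad F_u(z)\ge z-L\quad(z\in\mathbb X,\ u\in[\underline u,\bar u]).\tag{2}$$
The second inequality also holds in the limit economy.

Let $Q$ be the stochastic kernel on $\mathbb X$. Since the maps are contractions, $Q$ has a unique stationary distribution $\psi$, which is the law of $\lim_tF_{U_1}\circ\cdots\circ F_{U_t}(z)$ for any $z$. Define
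$$T=\min\{t\ge1:F_{U_1}\circ\cdots\circ F_{U_t}\text{ is constant on }\mathbb X\},\qquad \tau=\inf\{t\ge0:Z_t\le z_b\}.$$
Subscripts on $\mathbf P$ and $\mathbf E$ indicate the initial condition.

Algorithm 1 is the sampler of Nishimura and Stachurski (2010, section 4), applied to the optimal policy on $\mathbb X$. We use a weak inequality in the test and double the horizon after each failure.

```
set t ← 1
repeat
    draw from ν those of u_1,...,u_t not yet drawn
    set y ← z̄ and hit ← false
    for i in t,...,1 do
        if y ≤ z_b then set hit ← true
        y ← F_{u_i}(y)
    end
    if hit then return y, else set t ← 2t
end
```
Algorithm 1: Perfect sampling through the borrowing constraint

**Proposition 2.1.** *We have $\mathbf P\{T>t\}=\mathbf P_{\bar z}\{\tau\ge t\}$ and $\mathbf ET<\infty$. Algorithm 1 returns a draw from $\psi$ after at most $4T$ evaluations of $g$.*

PROOF. Apply $t$ maps in turn. If the path from $\bar z$ is at most $z_b$ at one of the dates $0,\dots,t-1$, then so are all other paths, and they merge at the next date. Otherwise, the composition is strictly increasing near $\bar z$. Thus the test succeeds exactly when $t\ge T$, and the output is the limit of the reversed compositions. Doubling uses at most $4T$ evaluations in total, and reversing the order of the shocks gives the identity.

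Since $g(\underline u)=0$, we have $F_u(z)-\underline u\le\theta(z-\underline u)+u-\underline u$. A sufficiently long run of shocks below $\underline u+\varepsilon(z_b-\underline u)/2$ therefore takes every state below $z_b$. Hence $\tau$ has geometric tails. ∎

## 3. The Time to Coalescence

Until the constraint binds, $q^tC_t^{-\sigma}$ is a martingale. Typical consumption will turn out to be of order $\varepsilon^{-1/2}$. This suggests that a typical household reaches the constraint within $1/\varepsilon$ periods with probability of order $\varepsilon^{\sigma/2}$. To make the argument precise, we begin with the moments of consumption. Put $s=\kappa\sqrt v$.

**Lemma 3.1.** *Fix $p\in\mathbb R$ and $\eta\in(0,\sigma)$. Uniformly in $R$ and $z\in\mathbb X$, with $c=c(z)$,*
$$\mathbf E_zC_1^p=(\theta c)^p+\tfrac12p(p+\sigma)s^2(\theta c)^{p-2}+O(c^{p-3}),\tag{3}$$
$$\mathbf E_zC_1^{-\eta}\le(\theta c)^{-\eta}-kc^{-\eta-2}.\tag{4}$$

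PROOF. Let $m=M[C_1]=\theta c(z\vee z_b)$, so that $\theta c\le m\le Kc$. Both $m$ and $C_1$ lie in an interval of length at most $\bar u-\underline u$, with left endpoint $c(Rg(z)+\underline u)\ge\underline u$. Hence $V=C_1-m$ is bounded and $k\le C_1/m\le K$.

By concavity, the slopes of $c$ to the right of a point $x$ are at most $c(x)/x\le\kappa+\kappa H/x$. Since $Rg(z)+\underline u\ge km$, it follows that
$$s^2\le\operatorname{Var}C_1\le s^2+K/m.$$
Taylor's theorem gives
$$\mathbf EC_1^p=m^p+pm^{p-1}\mathbf EV+\tfrac12p(p-1)m^{p-2}\mathbf EV^2+O(m^{p-3}).$$
At $p=-\sigma$ the left side equals $m^{-\sigma}$, so $\mathbf EV=\frac{\sigma+1}{2m}\mathbf EV^2+O(m^{-2})$. In particular, $\mathbf EV^2=s^2+O(1/m)$. Substitution proves (3) for $z\ge z_b$. For $z<z_b$, all terms are bounded and are absorbed by the remainder.

For (4), note that $W=(C_1/m)^{-\sigma}$ has mean one, takes values in a fixed compact subset of $(0,\infty)$, and has variance at least $k/m^2$. Strong concavity of $w\mapsto w^{\eta/\sigma}$ on that set gives $\mathbf EW^{\eta/\sigma}\le1-k/m^2$. Now multiply by $m^{-\eta}$. ∎

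Define rescaled consumption by $X(z)=\sqrt\varepsilon\,c(z)/s$. Let $\xi$ be gamma distributed with shape $1+\sigma/2$ and scale one.

**Proposition 3.1.** *Under $\psi$, $X^2$ converges to $\xi$ in distribution and in all positive integer moments. In addition, $\psi(X^{-\gamma})$ is bounded for some $\gamma>\max\{\sigma,2\}$.*

PROOF. Choose $\eta\in(0,\sigma)$ with $\gamma:=\eta+2>\sigma$. Integrating (4) against $\psi$ and applying Hölder's inequality gives
$$k\psi(c^{-\gamma})\le(\theta^{-\eta}-1)\psi(c^{-\eta})\le K\varepsilon\,\psi(c^{-\gamma})^{\eta/\gamma}.$$
Thus $\psi(c^{-\gamma})\le K\varepsilon^{\gamma/2}$, which is the second claim. Integrating (3) with $p=2j$ gives
$$\frac{1-\theta^{2j}}{\varepsilon}\psi(X^{2j})=j(2j+\sigma)\theta^{2j-2}\psi(X^{2j-2})+O\big(\sqrt\varepsilon\,\psi(X^{2j-3})\big).$$
The moment in the remainder is bounded, by the second claim when $j=1$ and by induction when $j>1$. Hence $\psi(X^{2j})\to\prod_{i=1}^j(i+\sigma/2)=\mathbf E\xi^j$. The gamma law is determined by its moments. ∎

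Let $\alpha=\sup_x\psi([x,x+1])$ and $t_0=\lceil\varepsilon^{-1}\log(\bar u/\varepsilon)\rceil$. Since $c$ is 1-Lipschitz and $\xi$ has no atoms, $\alpha\to0$. After $t_0$ periods, any path is within distance one of a stationary path driven by the same shocks. Considering the level sets of $f$, we obtain
$$|Q^{t_0}f(z)-\psi(f)|\le\alpha\qquad\text{for all }z\in\mathbb X\text{ and monotone }f\colon\mathbb X\to[0,1].\tag{5}$$

Next we study $h(z)=\mathbf E_z[q^\tau;\tau<\infty]$, which is nonincreasing in $z$. In the limit economy, $h(z)$ is the probability of ever being constrained.

**Lemma 3.2.** *For every $R\in[R_0,1/\beta]$, we have $\underline u^\sigma\le hc^\sigma\le z_b^\sigma$ on $\mathbb X$. In the limit economy,*
$$\Lambda:=\lim_{z\to\infty}z^\sigma\mathbf P_z\{\tau<\infty\}\tag{6}$$
*exists and lies in $(0,\infty)$. With $\Lambda_0=(1-\beta)^\sigma\Lambda$, we have $h(z)c(z)^\sigma\to\Lambda_0$ whenever $\varepsilon\to0$ and $z\to\infty$ with $z\in\mathbb X$.*

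PROOF. Take $z\ge y\ge z_b$, and let $\rho$ be the first date with $Z_t\le y$. The process $q^tC_t^{-\sigma}$, stopped at $\rho$, is a bounded martingale. We claim that its limit is zero on $\{\rho=\infty\}$. This is clear if $q<1$. If $q=1$, a positive limit would force $Z_t$, and hence $U_{t+1}=Z_{t+1}-Rg(Z_t)$, to converge, an event of probability zero.[^1] Optional stopping and the Markov property now give
$$c(z)^{-\sigma}=\mathbf E_z[q^\rho c(Z_\rho)^{-\sigma};\rho<\infty],\qquad h(z)=\mathbf E_z[q^\rho h(Z_\rho);\rho<\infty].$$
By (2), $h(z)c(z)^\sigma$ is therefore a weighted average of the values of $hc^\sigma$ on $[y-L,y]\cap\mathbb X$.

Taking $y=z_b$ proves the first claim, since $h=1$ and $c(z)=z$ below $z_b$. Now let $x\ge z_b+L$. Taking $y=x$ and then $y=x+L$, and using monotonicity of $h$ and $c$, we get
$$h(x)c(x-L)^\sigma\le h(z)c(z)^\sigma\le h(x)c(x+L)^\sigma\qquad(z\in\mathbb X,\ z\ge x+L).\tag{7}$$
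In the limit economy, the ratio of the outer terms tends to one as $x\to\infty$. Hence $hc^\sigma$ has a positive finite limit $\Lambda_0$. As $c(z)/z\to1-\beta$, this proves (6).

For the last claim, by (7) it suffices to show that $h(x)$ converges to its value in the limit economy for almost every $x$. In that economy, given the shocks and the date $t$, at most one starting point has $\tau=t$ and $Z_t=z_b$. By Fubini's theorem, for almost every $x$ we have $Z_\tau<z_b$ almost surely on $\{\tau<\infty\}$.

Fix such an $x$ and a date $t$, and use the same shocks for all $R$. By lemma 2.1(c), $Z_t$ and $\min\{\tau,t+1\}$ converge almost surely to their values in the limit economy. Also, by the first claim,
$$0\le h(x)-\mathbf E_x[q^\tau;\tau\le t]\le z_b^\sigma\,\mathbf E_x[C_t^{-\sigma};\tau>t].$$
Let $R\uparrow1/\beta$ and then $t\to\infty$. The right side vanishes by the first paragraph, and the result follows. ∎

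[^1]: This is the argument behind the divergence theorem of Chamberlain and Wilson (2000).

**Theorem 3.1.** *Under assumption 2.1, as $R\uparrow1/\beta$,*
$$\mathbf ET\sim\frac{\Gamma(\sigma/2)\,v^{\sigma/2}}{2\Lambda}\,\varepsilon^{-1-\sigma/2},\tag{8}$$
*and $T/\mathbf ET$ converges in distribution to the unit exponential law. Moreover, $\mathbf E_\psi\tau\sim\mathbf ET$.*

PROOF. Take $\varepsilon$ small enough that $\bar z>z_b$. Let $\bar\tau=\mathbf E_{\bar z}\tau=\mathbf ET-1$, and define the occupation measure
$$\pi(B)=\frac1{\bar\tau}\mathbf E_{\bar z}\sum_{t<\tau}\mathbb 1_B(Z_t).$$
By the Markov property,
$$\bar\tau\,\pi(h)=\mathbf E_{\bar z}\sum_{t<\tau}q^{\tau-t}=\frac{q(1-h(\bar z))}{1-q}\sim\frac1{\sigma\varepsilon},\tag{9}$$
where $h(\bar z)\to0$ by (2) and lemma 3.2.

Now write $s^\sigma\varepsilon^{-\sigma/2}h=(hc^\sigma)X^{-\sigma}$. Under $\psi$, this variable converges in law to $\Lambda_0\xi^{-\sigma/2}$ and is uniformly integrable, by proposition 3.1 and lemma 3.2. Thus
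$$\psi(h)\sim\frac{\Lambda_0\,\varepsilon^{\sigma/2}}{s^\sigma\,\Gamma(1+\sigma/2)}.\tag{10}$$
Since $s^\sigma/\Lambda_0\to v^{\sigma/2}/\Lambda$, formula (8) will follow once we show that $\pi(h)\sim\psi(h)$.

Consider the chain that starts at $\bar z$ and is sent back to $\bar z$ whenever it would enter $[\underline u,z_b]$. By the renewal-reward theorem, its time averages converge to $\pi$. It stays above a stationary path driven by the same shocks, so $\pi(h)\le\psi(h)$. In view of (9) and (10), this gives $\bar\tau\ge k\varepsilon^{-1-\sigma/2}$, and hence $t_0/\bar\tau\to0$.

The measure $\pi Q-\pi$ equals $\bar\tau^{-1}$ times the difference between the law of $Z_\tau$ and the point mass at $\bar z$. Therefore $\|\pi Q^{t_0}-\pi\|\le t_0/\bar\tau$, and (5) yields
$$|\pi(f)-\psi(f)|\le\alpha+t_0/\bar\tau\to0\qquad\text{for monotone }f\colon\mathbb X\to[0,1].\tag{11}$$
Thus $X$ has the same limit law under $\pi$ as under $\psi$. Fatou's lemma gives $\pi(h)\ge(1-o(1))\psi(h)$, completing the proof of (8).

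To find the limit law of $T$, let $f_t(z)=\mathbf P_z\{\tau>t\}$, which is nondecreasing in $z$, and put $G(t)=f_t(\bar z)$. The definition of $\pi$ and inequality (5) give
$$\pi(f_t)=1-\frac1{\bar\tau}\sum_{j<t}G(j),\qquad G(t+t_0)-\alpha\le\psi(f_t)\le G(t).$$
Combining these with (11), any Helly limit $\bar G$ of $x\mapsto G(\lfloor x\bar\tau\rfloor)$ satisfies $\bar G(x)=1-\int_0^x\bar G$ at its continuity points. Hence $\bar G(x)=e^{-x}$.

The same inequalities show that $\psi(f_{\lfloor x\bar\tau\rfloor})\to e^{-x}$. Fatou's lemma and the bound $\mathbf E_\psi\tau\le\bar\tau$ then give $\mathbf E_\psi\tau\sim\bar\tau$. ∎

By lemma 2.1(a) and proposition 3.1, mean assets $\psi(g)$ are of order $\varepsilon^{-1/2}$. The expected coalescence time therefore grows like mean assets raised to the power $2+\sigma$.

## 4. Discrete Shocks

We now ask whether the time in (8) belongs to the algorithm or to the model. Let
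$$d(t)=\sup_{z\in\mathbb X}\|Q^t(z,\cdot)-\psi\|.$$
By a *coupling* we mean an IID sequence of random maps of $\mathbb X$, each sending every $z$ to a draw from $Q(z,\cdot)$. Its coalescence time $T'$ is defined in the same way as $T$. Comparing the path from $z$ with a stationary path gives the usual inequality
$$d(t)\le\mathbf P\{T'>t\}.\tag{12}$$

In this section we add the following assumption, which holds in the application of Nishimura and Stachurski (2010).

**Assumption 4.1.** The law $\nu$ is concentrated on a finite or countable set.

The output of algorithm 1 is determined by a finite list of shocks, so $\psi$ is then purely atomic.

**Theorem 4.1.** *Under assumptions 2.1 and 4.1, $d(t)=\mathbf P\{T>t\}$ for every $t$ and every $R\in[R_0,1/\beta)$. Hence $T$ is stochastically no larger than the coalescence time of any coupling.*

PROOF. Let $S$ be a finite set. Fix shocks for which the path from $\bar z$ has $\tau\ge t$. The time $t$ state is then strictly increasing in the initial condition $z$ near $\bar z$, so it lies outside $S$ for all $z<\bar z$ close enough to $\bar z$. By Fatou's lemma,
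$$\liminf_{z\uparrow\bar z}Q^t(z,S^c)\ge\mathbf P_{\bar z}\{\tau\ge t\}=\mathbf P\{T>t\}.$$
Since $\psi(S^c)$ can be made arbitrarily small, $d(t)\ge\mathbf P\{T>t\}$. Now apply (12). ∎

An exact sampler need not be based on a coupling, and need not simulate the chain at all. To cover such methods, we count evaluations of the policy.

Let $\mathscr G$ be the set of convex functions $\tilde g\colon\mathbb X\to\mathbb R_+$ that vanish precisely on $[\underline u,z_b]$, have slopes at most $\theta/R$, and satisfy $\tilde g(\bar z)=g(\bar z)$. For small $\varepsilon$ this class contains $g$, and each member generates a unique stationary distribution on $\mathbb X$.

A *black-box sampler* is a randomized algorithm which, for each $\tilde g\in\mathscr G$, evaluates $\tilde g$ at adaptively chosen points, stops almost surely, and returns a draw from the corresponding stationary distribution. It may depend on all parameters of the model, and all of its other computations are free. The proof of proposition 2.1 shows that algorithm 1 is such a sampler.

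Let $N$ be the number of evaluations that a sampler makes when its input is the optimal policy $g$. We will show that it must, in effect, inspect every state visited since the household was last constrained. To this end, let $(Z_t)_{t\in\mathbb Z}$ be the stationary path driven by $(U_t)_{t\in\mathbb Z}$, and set
$$A=\max\{n\ge0:Z_{-1},\dots,Z_{-n}>z_b\},\qquad\mathscr T=\{Z_{-1},\dots,Z_{-A}\}.$$
Stationarity gives $\mathbf EA=\mathbf E_\psi\tau$.

**Lemma 4.1.** *Every black-box sampler satisfies $\mathbf EN\ge\mathbf E|\mathscr T|-1$.*

PROOF. Fix $b\in(z_b,\bar z)$. For small $\delta>0$, let $g_\delta$ be obtained from $g$ by linear interpolation across $[b-\delta,b+\delta]$. Then $g_\delta\in\mathscr G$ and $0\le g_\delta-g\le2\delta$. Strict convexity gives $g_\delta(b)>g(b)$. Let $\psi_\delta$ be the stationary distribution for $g_\delta$.

Run the sampler on $g$ and on $g_\delta$ with the same random numbers. The outputs agree unless the run on $g$ evaluates a point within $\delta$ of $b$. That run makes finitely many evaluations, so
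$$\limsup_{\delta\downarrow0}\|\psi-\psi_\delta\|\le\mathbf P\{\text{the sampler evaluates }g\text{ at }b\}.\tag{13}$$

Let $(Z^\delta_t)$ be the stationary path for $g_\delta$, driven by the same shocks as $(Z_t)$. Monotonicity and contraction give $0\le Z_t^\delta-Z_t\le2R\delta/\varepsilon$. A visit of $Z$ to $b$ makes the first inequality strict at the next date, and it remains strict while $Z$ stays above $z_b$. Hence $Z_0^\delta>Z_0$ on $\{b\in\mathscr T\}$.

Now let $S$ be finite, with $2R\delta/\varepsilon$ smaller than all gaps between its points. If $Z_0\in S$ and $b\in\mathscr T$, then $Z_0^\delta\notin S$. Therefore
$$\psi(S)-\psi_\delta(S)\ge\mathbf P\{b\in\mathscr T\}-2\psi(S^c).$$
Let $\delta\downarrow0$ and then make $\psi(S^c)$ small. By (13), the sampler evaluates $g$ at $b$ with probability at least $\mathbf P\{b\in\mathscr T\}$. Sum over the atoms of $\psi$ in $(z_b,\bar z)$. Almost surely, these include every point of $\mathscr T$ except possibly $\bar z$. ∎

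It remains to show that few of the $A$ states coincide. This is not automatic. The maps are close to translations, and a random walk on a lattice revisits the same points constantly. Strict contraction, however weak, turns out to prevent this.

We use the following result. Order the subsets of $\{1,\dots,m\}$ by declaring that a set increases when the element $1$ is added, or when an element $i<m$ is replaced by $i+1$, provided the new element was absent. Stanley (1980) proved that the largest antichain in this partial order has size
$$\max_j\#\Big\{I:\sum_{i\in I}i=j\Big\};$$
see also Proctor (1982). This number is $O(2^m(m+1)^{-3/2})$ by Sárközy and Szemerédi (1965).

**Lemma 4.2.** *There is a constant $K$, depending only on $\nu$, such that*
$$\mathbf P_z\{Z_n=x,\ \tau\ge n\}\le Kn^{-3/2}\qquad(z,x\in\mathbb X,\ n\ge1).$$

PROOF. Choose atoms $u'<u''$ of $\nu$. Write $\nu$ as a mixture in which the uniform law on $\{u',u''\}$ has weight $p\in(0,1)$, and mark the dates at which this component is used. Condition on the marks and on the unmarked shocks.

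Suppose that $m$ of the dates $1,\dots,n$ are marked, and number these in chronological order. The set $I\subset\{1,\dots,m\}$ of marks receiving $u''$ is uniformly distributed, and $Z_n=f(I)$ for some function $f$.

Let $I'$ be obtained from $I$ by one of the two elementary moves. If $1$ is added, the path for $I'$ is strictly higher at the first mark. If $i$ is replaced by $i+1$, the path for $I$ leads by $u''-u'$ at mark $i$. At mark $i+1$, this lead has contracted to at most $\theta(u''-u')$, and the path for $I'$ receives an extra $u''-u'$. The path for $I'$ is therefore strictly higher at that date.

In both cases all later shocks agree. Hence $f(I')\ge f(I)$, and the inequality is strict if the path for $I$ has $\tau\ge n$. It follows that the sets $I$ with $f(I)=x$ and $\tau\ge n$ form an antichain. Their conditional probability is $O((m+1)^{-3/2})$. Averaging over $m$, which is binomial with parameters $n$ and $p$, proves the lemma. ∎

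**Theorem 4.2.** *Under assumptions 2.1 and 4.1, as $R\uparrow1/\beta$,*
$$(1-o(1))\,\mathbf ET\le\inf\mathbf EN\le4\,\mathbf ET,$$
*where the infimum is over all black-box samplers. In particular, the least expected number of evaluations is of order $\varepsilon^{-1-\sigma/2}$.*

PROOF. The upper bound is proposition 2.1. For the lower bound, put $r_n(z)=\mathbf P_z\{Z_n=z,\ \tau\ge n\}$. The difference $A-|\mathscr T|$ is at most the number of pairs $j,n\ge1$ with $j+n\le A$ and $Z_{-j}=Z_{-j-n}$. By the Markov property,
$$\mathbf E(A-|\mathscr T|)\le\sum_{n,j\ge1}\int r_n(z)\,\mathbf P_z\{\tau\ge j\}\,\psi(dz)\le\mathbf ET\sum_{n\ge1}\psi(r_n).$$

Given the shocks, the event $Z_n=Z_0$ requires $Z_0$ to be the unique fixed point of a contraction. No point has $\psi$-mass greater than $\alpha$, so $\psi(r_n)\le\alpha\to0$. By lemma 4.2, we also have $\psi(r_n)\le Kn^{-3/2}$. Dominated convergence gives $\sum_n\psi(r_n)\to0$.

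Since $\mathbf EA\sim\mathbf ET$ by theorem 3.1, we conclude that $\mathbf E|\mathscr T|\sim\mathbf ET$. Lemma 4.1 completes the proof. ∎

## 5. Shocks with a Density

Theorem 3.1 holds for every income law allowed by assumption 2.1, but the lower bounds above rely on atoms. When part of the shock is continuous, paths can be merged far from the constraint. We replace assumption 4.1 with the following.

**Assumption 5.1.** There are $u_0$, $\ell>0$ and $p\in(0,1)$ such that $\nu$ dominates $p/\ell$ times Lebesgue measure on $[u_0,u_0+2\ell]$.

Let $\lambda$ and $W$ be independent and uniform on $[\ell,2\ell]$ and $[0,1]$ respectively. The law $\nu_0$ of $u_0+\lambda W$ has density at most $1/\ell$, so $\nu_1=(\nu-p\nu_0)/(1-p)$ is a probability measure. Define a random map by
$$\hat F(z)=\begin{cases}u_0+\lambda\big(\lceil Rg(z)/\lambda-W\rceil+W\big)&\text{with probability }p,\\[2pt] Rg(z)+U',\quad U'\sim\nu_1,&\text{otherwise,}\end{cases}\tag{14}$$
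using the same random choices for all $z$.

The first branch is Wilson's (2000) rectangular multishift coupler with a random width. It rounds $Rg(z)$ up to a randomly shifted grid and then adds $u_0$. Given $\lambda$, the amount added by rounding is uniform on $[0,\lambda)$. Hence $\hat F(z)$ has law $Q(z,\cdot)$. Also, $\hat F$ is nondecreasing and maps $\mathbb X$ into itself.

Let $\hat T$ be the coalescence time of this coupling. By the usual argument for coupling from the past (Nishimura and Stachurski, 2010, lemma 3.1), algorithm 2 returns a draw from $\psi$ provided that $\hat T$ is almost surely finite. It uses at most $8\hat T$ evaluations of $g$.

```
set t ← 1
repeat
    draw from (14) those of the maps F̂_1,...,F̂_t not yet drawn
    set x ← least point of the state space and y ← z̄
    for i in t,...,1 do
        x ← F̂_i(x) and y ← F̂_i(y)
    end
    if x = y then return y, else set t ← 2t
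end
```
Algorithm 2: Perfect sampling by random rounding

**Theorem 5.1.** *Let assumptions 2.1 and 5.1 hold, and put $t_*=(2\varepsilon)^{-1}\log(1/\varepsilon)$ and $\zeta=\min\{1,\sigma/2\}$. For all sufficiently small $\varepsilon$,*
$$d(t)\le\mathbf P\{\hat T>t\}\le Ke^{-\varepsilon(t-t_*)}\qquad(t\ge0),\tag{15}$$
$$d(t)\ge1-Ke^{-\zeta\varepsilon(t_*-t)}\qquad(0\le t\le t_*).\tag{16}$$
*Consequently, $\mathbf E\hat T=t_*+O(1/\varepsilon)$, and every coupling has $\mathbf ET'\ge t_*-K/\varepsilon$.*

PROOF. Run the maps (14) forward from the two endpoints of $\mathbb X$, and let $D_t$ be the gap between the paths. Then $\mathbf P\{\hat T>t\}=\mathbf P\{D_t>0\}$.

Condition on the history to date $t$, and let $\Delta\in[0,\theta D_t]$ be the gap between the two values of $Rg$. In the second branch of (14), $D_{t+1}=\Delta$. In the first, write $\{\cdot\}$ for the fractional part. Given $\lambda$, the new gap is $\lambda\lfloor\Delta/\lambda\rfloor$ with probability $1-\{\Delta/\lambda\}$, and is the next multiple of $\lambda$ otherwise. Thus
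$$\mathbf E_tD_{t+1}=\Delta\le\theta D_t,\qquad D_{t+1}\le D_t+2\ell.$$

If $\Delta\le\ell/2$, then $D_{t+1}=0$ with probability at least $p/2$. If $\Delta>\ell/2$, then $x=\Delta/\lambda$ ranges over an interval of length at least $1/4$, and its density is at least half the uniform density on that interval. The conditional variance $p\,\mathbf E[\lambda^2\{x\}(1-\{x\})]$ is then bounded away from zero. In either case,
$$\operatorname{Var}_tD_{t+1}+\mathbf P_t\{D_{t+1}=0\}\ge k.\tag{17}$$

We now adapt a standard estimate for nonnegative supermartingales (cf. Levin and Peres, 2017, chapter 17). Let $n=\lceil1/\varepsilon\rceil$ and $B=\sqrt n$, and define
$$\Phi(x)=x(2B+4\ell-x)+\mathbb 1\{x>0\}\qquad(0\le x\le B+2\ell).$$
The quadratic part is nonnegative and increasing on this range. By (17), $\mathbf E_t\Phi(D_{t+1})\le\Phi(D_t)-k$ whenever $0<D_t\le B$. The expected time for the gap to leave $(0,B]$ is therefore at most $\Phi(D_t)/k$. By the maximal inequality, the gap ever exceeds $B$ with probability at most $D_t/B$. Since zero is absorbing, Markov's inequality gives
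$$\mathbf P_t\{D_{t+n}>0\}\le K\Big(\frac{D_t}{\sqrt n}+\frac{\mathbb 1\{D_t>0\}}{n}\Big).$$
This bound holds trivially when $D_t>B$.

Put $a_t=\theta^{-t}\mathbf P\{D_t>0\}$. As $\mathbf ED_t\le\theta^t\bar u/\varepsilon$ and $\theta^{-n}\le K$, we obtain
$$a_{t+n}\le K\varepsilon^{-1/2}+K\varepsilon a_t,\qquad\text{with }a_t\le K\text{ for }t<n.$$
For small $\varepsilon$, iteration gives $a_t\le K\varepsilon^{-1/2}$ for all $t$. Together with (12), this proves (15).

For (16), let $x=\varepsilon(t_*-t)\ge0$. The Euler equation implies $\mathbf E_{\bar z}C_t^{-\sigma}\le(\theta^tc(\bar z))^{-\sigma}$. By (2) and the fact that $\varepsilon^2t_*\to0$, we have $\theta^tc(\bar z)\ge ke^x\varepsilon^{-1/2}$. Let $J=\{z:c(z)\le e^{x/2}\varepsilon^{-1/2}\}$. Markov's inequality and proposition 3.1 give
$$Q^t(\bar z,J)\le Ke^{-\sigma x/2},\qquad\psi(J^c)\le Ke^{-x},$$
which proves (16). The statements about means follow by summing (15) and (16) over $t$ and using (12). ∎

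Under assumption 5.1, the distance $d(t)$ thus falls from near one to near zero in a window of order $1/\varepsilon$ around $t_*$. Under assumption 4.1, theorems 3.1 and 4.1 give instead $d(\lfloor x\mathbf ET\rfloor)\to e^{-x}$ for each $x>0$, on the much longer scale (8).

## 6. Conclusion

For the income fluctuation problem with CRRA utility and bounded IID income, the time needed to sample perfectly through the borrowing constraint is of order $\varepsilon^{-1-\sigma/2}$ as $\beta R\uparrow1$. With discrete income, no black-box sampler improves asymptotically on algorithm 1 by more than a factor of four. With a density bounded below on an interval, random rounding reduces the time to $(2\varepsilon)^{-1}\log(1/\varepsilon)$ at leading order. A researcher who needs exact draws from a very patient economy therefore has a reason not to discretize income.

These orders of growth are asymptotic, and we do not claim that they are accurate at any particular calibration. Theorem 4.2 does not restrict methods that are valid only for the optimal policy and exploit its defining equations. Theorem 5.1 establishes optimality only among couplings. Whether the same dichotomy holds for persistent income remains open.

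[1] Açıkgöz, Ö. T., 2018. On the existence and uniqueness of stationary equilibrium in Bewley economies with production. Journal of Economic Theory 173, 18–55.

[2] Aiyagari, S. R., 1994. Uninsured idiosyncratic risk and aggregate saving. Quarterly Journal of Economics 109, 659–684.

[3] Carroll, C. D., Kimball, M. S., 1996. On the concavity of the consumption function. Econometrica 64, 981–992.

[4] Chamberlain, G., Wilson, C. A., 2000. Optimal intertemporal consumption under uncertainty. Review of Economic Dynamics 3, 365–395.

[5] Coleman, W. J., 1990. Solving the stochastic growth model by policy-function iteration. Journal of Business and Economic Statistics 8, 27–29.

[6] Denisov, D., Korshunov, D., Wachtel, V., 2025. Markov Chains with Asymptotically Zero Drift: Lamperti's Problem. Cambridge University Press.

[7] Kamihigashi, T., Ma, Q., Stachurski, J., 2026. Monotone mixing and distribution dynamics. arXiv:2609.33900.

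[8] Kamihigashi, T., Stachurski, J., 2024. Quantitative convergence rates for stochastically monotone Markov chains. arXiv:2409.19874.

[9] Lamperti, J., 1962. A new class of probability limit theorems. Journal of Mathematics and Mechanics 11, 749–772.

[10] Levin, D. A., Peres, Y., 2017. Markov Chains and Mixing Times, second edition. American Mathematical Society.

[11] Lindström, B., 1970. Conjecture on a theorem similar to Sperner's. In: Combinatorial Structures and Their Applications. Gordon and Breach, New York.

[12] Lo, C. H., Menshikov, M. V., Wade, A. R., 2024. Strong transience for one-dimensional Markov chains with asymptotically zero drifts. Stochastic Processes and their Applications 170, 104260.

[13] Lund, R. B., Tweedie, R. L., 1996. Geometric convergence rates for stochastically ordered Markov chains. Mathematics of Operations Research 21, 182–194.

[14] Ma, Q., Stachurski, J., Toda, A. A., 2020. The income fluctuation problem and the evolution of wealth. Journal of Economic Theory 187, 105003.

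[15] Ma, Q., Stachurski, J., Wu, B., 2026. Risk sensitivity and stationary equilibrium in incomplete markets. arXiv:2610.30956.

[16] Nishimura, K., Stachurski, J., 2010. Perfect simulation of stationary equilibria. Journal of Economic Dynamics and Control 34, 577–584.

[17] Proctor, R. A., 1982. Solution of two difficult combinatorial problems with linear algebra. American Mathematical Monthly 89, 721–734.

[18] Propp, J. G., Wilson, D. B., 1996. Exact sampling with coupled Markov chains and applications to statistical mechanics. Random Structures and Algorithms 9, 223–252.

[19] Sárközy, A., Szemerédi, E., 1965. Über ein Problem von Erdős und Moser. Acta Arithmetica 11, 205–208.

[20] Stanley, R. P., 1980. Weyl groups, the hard Lefschetz theorem, and the Sperner property. SIAM Journal on Algebraic and Discrete Methods 1, 168–184.

[21] Wilson, D. B., 2000. Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP). Fields Institute Communications 26, 143–179.
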